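# Deviation in kernel density estimation: a direct proof in the super-optimal case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the four limit theorems of Berzin-Joseph [3], using neither strong approximation nor limit theorems for functionals of the Brownian bridge. The density is supported on $[0,1]$, and the kernel is an even $C^1$ density with compact support. The central limit theorem for the $G$-deviation follows from Taylor's formula and one variance bound. It holds when the density and $G$ are $C^2$, $G''$ has polynomial growth, $h\to0$ and $nh^5\to\infty$; the window condition in [3] is $nh^{11/2}\to\infty$. The results on crossings and on the Kullback deviation are obtained by the same method, under the hypotheses of [3] or weaker ones.

### Déviation de l'estimateur à noyau : une preuve directe dans le cas sur-optimal

**Résumé.** Nous redémontrons les quatre théorèmes limites de [3], sous les mêmes hypothèses ou des hypothèses plus faibles, sans approximation forte.

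## Version française abrégée

Pour un échantillon de taille poissonnienne, les valeurs de l'estimateur à noyau en deux points distants de plus de $2h$ sont indépendantes. Une inégalité de comparaison classique transporte à l'échantillon de taille $n$ la borne de variance qui en résulte (lemme 1). La formule de Taylor ramène alors la $G$-déviation à une somme de variables indépendantes, dès que la densité et $G$ sont de classe $C^2$, que $G''$ est à croissance polynomiale, que $h\to0$ et que $nh^5\to\infty$ (théorème 4). Les mêmes outils s'appliquent aux passages par un niveau (théorèmes 1 et 2), à l'erreur quadratique (théorème 3) et à la déviation de Kullback (corollaire 1).

## 1. Introduction and notation

**1.** Let $X,X_1,X_2,\dots$ be i.i.d. on $[0,1]$, with distribution function $F$ and density $s$. Write $F_n$ for the empirical distribution function and $\beta_n^F=\sqrt n(F_n-F)$. Given a kernel $\varphi$ and a window $h=h(n)$, put
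$$\varphi_h=h^{-1}\varphi(\cdot/h),\qquad \hat F_n=\varphi_h*F_n,\qquad \hat s_n=\hat F_n',\qquad K_2=\int v^2\varphi(v)\,dv .$$
On $I=[h,1-h]$ we study the normalized errors
$$Y=\frac{\hat F_n-F}{\lambda},\qquad Z=Y'=\frac{\hat s_n-s}{\lambda},\qquad\text{where }\lambda=\frac{K_2h^2}2,\quad c_n=\frac1{\lambda\sqrt n}.$$
Thus $Y$ is $c_n$ times the perturbed empirical process $\sqrt n(\hat F_n-F)$.

Berzin-Joseph [3] gives limit theorems for the crossings of $Y$ and for the deviations $\int_I G(Z)$. The latter extend to a general $G$ the super-optimal case of Hall's theorem [9] on the integrated square error. The proofs indicated in [3] rest on the Komlós–Major–Tusnády approximation and on the theorems of [4] for non-linear functionals of a regularized Brownian bridge. The same route is taken in [5]. Gaussian approximation also underlies the results on $L_p$-errors in [6] and [12].

**2.** We work with the sample itself. The fluctuation of $Z$ has size $\varepsilon=c_n/\sqrt h$, so the Taylor remainder of $G(Z)$ has size $\varepsilon^2$. This remainder depends only on the observations in a window of length $2h$, and integrating it gains a factor $\sqrt h$ in standard deviation. The result, $\sqrt h\,\varepsilon^2=c_n\varepsilon$, is negligible against $c_n$ as soon as $nh^5\to\infty$. This is the whole argument for the $G$-deviation (Theorem 4). Its proof, in Section 5, can be read directly after Section 2.

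We keep the numbering of the theorems of [3] and prove all of them. Only Theorem 2(b) needs more than the ordinary central limit theorem: it uses the version for 1-dependent variables.

The tools have earlier sources. Poissonization was applied to $L_p$-errors by Horváth [10], Beirlant and Mason [1], and Giné, Mason and Zaitsev [8]. Lemma 1(i) is a form of a known inequality, see Einmahl [7] and [8, Lemma 2.1]; we include its proof. In Theorem 2(b), the division into 1-dependent blocks follows [8], and the return to a fixed sample size adapts the coupling of Kesten and Lee [11] and Penrose and Yukich [13]. Our contribution is to arrange these tools into direct proofs, which also need weaker hypotheses.

## 2. Hypotheses and notation

The following are assumed **throughout**:

**(H1)** $\varphi$ is an even $C^1$ probability density with support in $[-1,1]$.

**(H0)** $s\in C^2[0,1]$, $h\to0$ and $nh^4\to\infty$ (that is, $c_n\to0$).

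The following is assumed only where stated:

**(H3)** $s\in C^3[0,1]$ and $\min s>0$.

Constants $C$ do not depend on $n$ or $u\in I$, and $n$ is taken large. The letter $N$ denotes a standard Gaussian variable and $b^F$ an $F$-Brownian bridge. Set $\theta=\varphi*\varphi/\|\varphi\|_2^2$ and $\tau=\|\varphi\|_2\sqrt s$. We decompose
$$Z=m+\varepsilon\eta,\qquad m=\frac{\varphi_h*s-s}{\lambda},\qquad \eta=\sqrt{nh}\,(\hat s_n-\varphi_h*s),\qquad \varepsilon=\frac{c_n}{\sqrt h}=\frac{2}{K_2\sqrt{nh^5}} .$$
By Taylor's formula, uniformly on $I$,
$$m=s''+o(1),\qquad Y=s'+O(h)+c_n\,\varphi_h*\beta_n^F, \tag{1}$$
with deterministic error terms. If $s\in C^3$, the $o(1)$ is $O(h)$.

For Lipschitz $g$ we have $g(X)=g(1)-\int_0^1 \mathbf 1_{\{X\le u\}}g'(u)\,du$. Hence $\int_0^1g\,db^F=-\int_0^1b^Fg'$ is centred Gaussian with variance
$$\int_0^1\!\!\int_0^1F(u\wedge v)[1-F(u\vee v)]\,g'(u)g'(v)\,du\,dv=\operatorname{Var}g(X). \tag{2}$$

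Let $\nu$ be Poisson with mean $n$, independent of the $X_i$. We write $P^*$ and $E^*$ when statistics are computed from $X_1,\dots,X_\nu$, with all normalizing constants unchanged (so $F_n(u)=n^{-1}\#\{i\le\nu:X_i\le u\}$). The observations then form a Poisson process of intensity $ns$, whose restrictions to disjoint sets are independent.

Call a measurable process $R$ on $I$ *local* if $R(u)$ depends only on the configuration of observations in $(u-h,u+h)$. For example, $\eta$ is local. Fix a median $u_0$ of $F$, and split $I$ into $I_-=[h,u_0]$ and $I_+=[u_0,1-h]$.

**LEMMA 1.** – (i) *If $T\ge0$ depends only on the configuration of observations in a set $A$ with $P(X\in A)\le3/4$, then $ET\le CE^*T$.*

(ii) *If $R$ is local, then*
$$E\Big[\int_I(R-E^*R)\Big]^2\le Ch\,\sup_{u\in I}E^*R(u)^2,$$
*and the same bound holds with $E^*$ in place of the outer $E$.*

*Proof.* – (i) We have $ET=E^*[T\mathbf 1_{\{\nu=n\}}]/P(\nu=n)$. Given the observations in $A$, the event $\nu=n$ prescribes the number of observations outside $A$. That number is Poisson with mean at least $n/4$. By Stirling's formula, it takes any given value with probability at most $Cn^{-1/2}$, while $P(\nu=n)\ge C^{-1}n^{-1/2}$.

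(ii) Under $P^*$, $R(u)$ and $R(v)$ are independent when $|u-v|>2h$. So $E^*[\int_{I_\pm}(R-E^*R)]^2\le4h\sup_I E^*R^2$. Each of these two integrals involves only a set of probability $1/2+O(h)$, and (i) applies to its square. ∎

**LEMMA 2.** – (i) *For each $q>0$, $E^*|\eta(u)|^q$ and $E|\eta(u)|^q$ are bounded uniformly in $n$ and $u\in I$.*

(ii) *With $\tau_n^2(u)=E^*\eta(u)^2=\tau^2(u)+O(h)$, we have*
$$|E^*e^{it\eta(u)}-e^{-\tau_n^2(u)t^2/2}|\le C|t|^3/\sqrt{nh}.$$

(iii) *For fixed $u\in(0,1)$ and $r\in\mathbb R$, the pair $(\eta(u),\eta(u+rh))$ converges in law under $P^*$ to $\tau(u)(N_0,N_r)$, a Gaussian pair in which $N_0,N_r$ are standard with correlation $\theta(r)$.*

*Proof.* – The variable $\eta(u)$ is centred compound Poisson, with
$$E^*e^{it\eta(u)}=\exp\Big\{nh\int\big(e^{ix(v)}-1-ix(v)\big)s(u-hv)\,dv\Big\},\qquad x(v)=\frac{t\varphi(v)}{\sqrt{nh}} .$$
Its cumulant of order $k\ge2$ is $(nh)^{1-k/2}\int\varphi^k(v)s(u-hv)\,dv=O(1)$. This gives (i) under $P^*$, and Lemma 1(i) gives it under $P$.

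The exponent equals $-\tau_n^2t^2/2+O(|t|^3/\sqrt{nh})$, and the exponential is 1-Lipschitz on the left half-plane. This gives (ii). For (iii), replace $t\varphi(v)$ by $t_1\varphi(v)+t_2\varphi(v+r)$ in the same expansion. ∎

**LEMMA 3.** – *Let $g$ be continuous on $[0,1]$, and let $g_n$ be deterministic with $\sup_I|g_n-g|\to0$. Then $h^{-1/2}\int_Ig_n\eta\xrightarrow{\mathcal D}N(0,\operatorname{Var}g(X))$.*

*Proof.* – The variable equals $n^{-1/2}\sum_{i\le n}(\bar g_n(X_i)-E\bar g_n(X))$, where $\bar g_n=\varphi_h*(g_n\mathbf 1_I)$ tends to $g$ boundedly on $(0,1)$. Replacing $\bar g_n$ by $g$ makes an error of variance at most $E(\bar g_n-g)^2(X)\to0$. The ordinary central limit theorem concludes. ∎

## 3. Perturbed empirical process

Let $N^Y(x)$ be the number of crossings of the level $x$ by $Y$ on $I$. For a $C^1$ path and a continuous $f$, the Banach–Kac change of variables formula reads
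$$\tilde\Sigma_n^h(f):=\int_{\mathbb R}f(x)N^Y(x)\,dx=\int_If(Y)|Z| .$$
Put $w=f(s')$. When $nh^5\to a^2$ with $a\ge0$, put also
$$\delta=\tfrac12aK_2s'',\qquad\mu(u)=E|\tau(u)N+\delta(u)|,\qquad \xi=Z/\varepsilon=\eta+\delta_n .$$
Here $\delta_n=\frac12K_2\sqrt{nh^5}\,m$ tends to $\delta$ uniformly on $I$.

**THEOREM 1.** – *Let $f$ be continuous.*

(a) *If $nh^5\to\infty$, then $\tilde\Sigma_n^h(f)\to\int_0^1f(s')|s''|$ in probability.*

(b) *If $nh^5\to a^2\ge0$, then $\sqrt{nh^5}\,\tilde\Sigma_n^h(f)\to\frac2{K_2}\int_0^1f(s')\mu$ in probability.*

*Proof.* – Kolmogorov's theorem gives $\sup|\beta_n^F|=O_P(1)$. By (1),
$$\sup_I|Y-s'|=O_P(h+c_n), \tag{3}$$
so $\sup_I|f(Y)-w|\to0$ in probability.

In case (a), $E\int_I|Z-s''|\le o(1)+C\varepsilon\to0$, and the claim follows.

In case (b), $E\int_I|\xi|\le C$, so
$$\sqrt{nh^5}\,\tilde\Sigma_n^h(f)=\frac2{K_2}\int_If(Y)|\xi|=\frac2{K_2}\int_Iw|\xi|+o_P(1).$$
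By Lemma 1(ii), we may replace $|\xi|$ by $E^*|\xi|$. By Lemma 2, the latter tends to $\mu$ boundedly on $(0,1)$. ∎

Under (H3), let $d_{k,a}(u)$ be the coefficients of $x\mapsto\sqrt{\pi/2}\,|x+\delta(u)/\tau(u)|$ in the monic Hermite polynomials. Define
$$\sigma_a^2(u)=\sum_{k\ge2}k!\,d_{k,a}^2(u)\int_{-2}^2\theta^k,\qquad \gamma(u)=E\Big[N\Big|N+\frac{\delta(u)}{\tau(u)}\Big|\Big]=E\operatorname{sign}\Big(N+\frac{\delta(u)}{\tau(u)}\Big).$$
The last equality is Gaussian integration by parts.

**THEOREM 2.** – *Let $f$ be locally Lipschitz.*

(a) *If $nh^6\to\infty$ and $s''$ does not vanish on $[0,1]$, then*
$$c_n^{-1}\Big[\tilde\Sigma_n^h(f)-\int_If(Y)|m|\Big]\xrightarrow{\mathcal D}\int_0^1f(s')\operatorname{sign}(s'')\,db^F .$$

(b) *If (H3) holds and $nh^5=a^2+o(\sqrt h)$ with $a\ge0$, then*
$$\frac{\sqrt{\pi/2}}{\|\varphi\|_2\sqrt h}\Big[\sqrt{nh^5}\,\tilde\Sigma_n^h(f)-\frac2{K_2}\int_If(Y)\mu\Big]\xrightarrow{\mathcal D}\frac2{K_2}\Big[-\frac{\sqrt{\pi/2}}{\|\varphi\|_2}\int_0^1b^F(w\gamma)'+\int_0^1\sigma_aw\sqrt s\,d\tilde W\Big],$$
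*where $\tilde W$ is a Brownian motion independent of $b^F$.*

*Remark 1.* – In [3], part (b) also requires $f\in C^2$ with $f''$ bounded. That assumption is not needed here.

*Proof.* – By (3), changing $f$ outside a compact neighbourhood of $s'([0,1])$ affects the statistics only on an event of vanishing probability. We may therefore take $f$ bounded and Lipschitz. Both parts use the elementary inequality
$$\big||x+y|-|x|-y\operatorname{sign}x\big|\le2|y|\,\mathbf 1_{\{|x|\le|y|\}}. \tag{4}$$

(a) For large $n$, $m$ is bounded away from $0$ and has the constant sign of $s''$. By (4),
$$|Z|-|m|=\varepsilon\eta\operatorname{sign}(s'')+O(\varepsilon^2\eta^2).$$
With (3) and Lemma 2(i), the statistic equals
$$h^{-1/2}\int_Iw\operatorname{sign}(s'')\,\eta+O_P\Big(\frac{h+c_n}{\sqrt h}+\frac{\varepsilon}{\sqrt h}\Big).$$
The error tends to $0$ because $nh^6\to\infty$. Apply Lemma 3 and (2).

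(b) By (2), the assertion is equivalent to
$$h^{-1/2}\int_If(Y)(|\xi|-\mu)\xrightarrow{\mathcal D}N\Big(0,\ \operatorname{Var}(w\gamma)(X)+\frac2\pi\int_0^1\sigma_a^2w^2\tau^2\Big). \tag{5}$$
Put $\chi=|\xi|-E^*|\xi|$ and $S=h^{-1/2}\int_Iw\chi$. The process $\chi$ is local, centred under $P^*$, and has bounded moments. Steps 1 and 2 reduce the left side of (5) to $S$. Steps 3 and 4 find the limit of $S$.

*Step 1: $\sup_I|E^*|\xi|-\mu|=o(\sqrt h)$.* The identity $|x|=\pi^{-1}\int(1-\cos tx)t^{-2}dt$ and Lemma 2(ii) give
$$\big|E^*|\xi|-E|\tau_nN+\delta_n|\big|\le C\int_{\mathbb R}\min\Big(1,\frac{|t|^3}{\sqrt{nh}}\Big)\frac{dt}{t^2}\le C(nh)^{-1/6}.$$
This is $o(\sqrt h)$ because $nh^4\to\infty$. Since $\tau$ is bounded below, replacing $\tau_n$ by $\tau$ costs $O(h)$. The function $x\mapsto E|\tau N+x|$ is even, with derivative $O(|x|)$. So replacing $\delta_n$ by $\delta$ costs at most
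$$C|\delta_n^2-\delta^2|\le C|nh^5m^2-a^2(s'')^2|=o(\sqrt h).$$

*Step 2: $h^{-1/2}\int_I(f(Y)-w)\chi\to0$ in probability.* The reflection $X_i\mapsto1-X_i$ exchanges $I_-$ and $I_+$. It turns $Y(u)$, $\xi(u)$ and $s'(u)$ into $-Y(1-u)$, $\xi(1-u)$ and $-s'(1-u)$. So it suffices to treat $I_-$. That integral involves only the observations in $[0,u_0+h]$, and by Lemma 1(i) it is enough to show that it tends to $0$ in $L^1(P^*)$.

Let $Y_0(u)=s'(u)+c_n\beta_n^F(u-h)$, which depends only on the observations in $[0,u-h]$. In the difference $\varphi_h*\beta_n^F(u)-\beta_n^F(u-h)$, each observation has a weight in $[0,1]$ that vanishes outside $(u-h,u+h)$. By (1),
$$E^*(Y-Y_0)^2\le C(h^2+c_n^2h),\qquad E^*(Y_0-s')^2\le c_n^2 .$$
By Cauchy–Schwarz, replacing $Y$ by $Y_0$ costs $O(\sqrt h+c_n)$ in $L^1(P^*)$.

Now let $U=(f(Y_0)-w)\chi$. Its two factors are independent at each $u$, so $E^*U(u)^2\le Cc_n^2$. If $v>u+2h$, the centred variable $\chi(v)$ is independent of $(U(u),Y_0(v))$, so $E^*U(u)U(v)=0$. Therefore $E^*(h^{-1/2}\int_{I_-}U)^2\le Cc_n^2\to0$.

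*Step 3: the limit of $S$ under $P^*$.* Substitute $v=u+rh$ in the double integral for the variance. Lemma 2 and dominated convergence give
$$E^*S^2\to V=\int_0^1w^2\int_{-2}^2\operatorname{Cov}\big(|\tau N_0+\delta|,|\tau N_r+\delta|\big)\,dr\,du .$$
By the orthogonality of Hermite polynomials, the covariance is $\frac2\pi\tau^2\sum_{k\ge1}k!\,d_{k,a}^2\theta(r)^k$. Since $d_{1,a}=\sqrt{\pi/2}\,\gamma$ and $\int\theta=\|\varphi\|_2^{-2}$,
$$V=\int_0^1w^2\gamma^2s+\frac2\pi\int_0^1\sigma_a^2w^2\tau^2 .$$

We use the following case of Berk's theorem [2]. Suppose the rows $(W_{n,j})_{j\le k_n}$ are centred and 1-dependent, with uniformly bounded fourth moments. If $k_n\to\infty$ and $k_n^{-1}\operatorname{Var}\sum_jW_{n,j}\to V$, then $k_n^{-1/2}\sum_jW_{n,j}\xrightarrow{\mathcal D}N(0,V)$. (The case $V=0$ is trivial.)

Cut $I$ into $k_n$ equal intervals $J_j$ of length between $2h$ and $4h$, and take $W_{n,j}=\sqrt{k_n/h}\int_{J_j}w\chi$. The hypotheses hold, so $S\xrightarrow{\mathcal D}N(0,V)$ under $P^*$.

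*Step 4: return to $n$ observations.* Let $\xi^*,S^*$ be computed from $X_1,\dots,X_\nu$, and $\xi,S$ from $X_1,\dots,X_n$, on the same probability space. Put $\zeta=(\nu-n)/\sqrt n$ and
$$\Delta(u)=\frac{\xi^*(u)-\xi(u)}{\sqrt h}=n^{-1/2}\Big(\sum_{i\le\nu}-\sum_{i\le n}\Big)\varphi_h(u-X_i).$$
Given $\nu$, this has mean $\zeta\,\varphi_h*s(u)$ and variance at most $C|\nu-n|/(nh)$. Hence
$$\sup_IE(\Delta-\zeta s)^2\le C\big(h^2+(h\sqrt n)^{-1}\big)\to0 .$$
Apply (4) with $x=\xi^*$ and $y=-\sqrt h\,\Delta$. It yields
$$E\Big|\frac{|\xi^*|-|\xi|}{\sqrt h}-\Delta\operatorname{sign}\xi^*\Big|\le C\,P\big(|\xi^*|\le\sqrt h|\Delta|\big)^{1/2}.$$
The right side tends to $0$ at each $u\in(0,1)$, because the limit law of $\xi^*(u)$ has no atom. For the same reason, $E\operatorname{sign}\xi^*(u)\to\gamma(u)$. Using dominated convergence, then Lemma 1(ii) for the local process $ws\operatorname{sign}\xi$, we obtain
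$$S^*-S=\zeta\int_Iws\operatorname{sign}\xi^*+o_P(1)=\alpha\zeta+o_P(1),\qquad\alpha=\int_0^1w\gamma s .$$
The variables $S$ and $\zeta$ are independent, and $\zeta\xrightarrow{\mathcal D}N$. By Step 3,
$$Ee^{itS}=\frac{Ee^{itS^*}+o(1)}{Ee^{it\alpha\zeta}}\longrightarrow e^{-(V-\alpha^2)t^2/2}.$$
The number $V-\alpha^2$ is the variance in (5). ∎

*Remark 2.* – A correction of the type $-\alpha^2$ appears, for a deterministic weight and through Gaussian approximation, in [12, Theorem 3.1].

## 4. The integrated square-error of density estimators

The two results of this section are applications of Theorem 4, whose proof does not use them. Let
$$D_n=\frac{\sqrt n}{K_2h^2}\int_I\big\{(\hat s_n-s)^2-E(\hat s_n-s)^2\big\}.$$

**THEOREM 3.** – *If $nh^5\to\infty$, then $D_n\xrightarrow{\mathcal D}N(0,\operatorname{Var}s''(X))$. Under (H3), this is the law of $-\int_0^1b^Fs^{(3)}$.*

*Proof.* – Take $G(x)=x^2/2$ and $\rho=1$ in Theorem 4. ∎

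### 4.1. Kullback deviation

Let $\mathcal K(\hat s_n,s)=\int_I\hat s_n\ln(\hat s_n/s)$, with $0\ln0=0$.

**COROLLARY 1.** – *If $\min s>0$, $nh^5\to\infty$ and $nh^8\to0$, then*
$$\frac{2\sqrt n}{K_2h^2}\Big\{\mathcal K(\hat s_n,s)-\frac12\int_I\frac{E(\hat s_n-s)^2}{s}-\int_I(\hat s_n-s)\Big\}\xrightarrow{\mathcal D}N\Big(0,\operatorname{Var}\frac{s''(X)}{s(X)}\Big).$$
*Under (H3), this is the law of $-\int_0^1b^F(s''/s)'$.*

*Proof.* – For all $t\ge-1$ we have $|(1+t)\ln(1+t)-t-t^2/2|\le C|t|^3$. Taking $t=\lambda Z/s$, the left side becomes
$$c_n^{-1}\int_I\frac{Z^2-EZ^2}{2s}+O\Big(\sqrt n\,\lambda^2\int_I|Z|^3\Big).$$
By Lemma 2(i), the error is $O_P(\sqrt{nh^8})$. Apply Theorem 4 with $G(x)=x^2/2$ and $\rho=1/s$. ∎

## 5. $G$-deviation for density estimation

For a continuous weight $\rho$ on $[0,1]$, let
$$D_{n,G}(\rho)=c_n^{-1}\int_I\rho\,\{G(Z)-EG(Z)\}.$$
The statistic $D_{n,G}$ of [3] is $D_{n,G}(1)$.

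**THEOREM 4.** – *Let $G\in C^2(\mathbb R)$, with $|G''|$ bounded by a polynomial. If $nh^5\to\infty$, then*
$$D_{n,G}(\rho)\xrightarrow{\mathcal D}N\big(0,\operatorname{Var}[\rho(X)G'(s''(X))]\big).$$
*In particular, if also $s\in C^3[0,1]$, then*
$$D_{n,G}\xrightarrow{\mathcal D}-\int_0^1b^F(u)\,G''(s''(u))\,s^{(3)}(u)\,du .$$

*Remark 3.* – Theorem 4 of [3] assumes (H3), $G\in C^3$ with $|G^{(3)}|$ bounded by a polynomial, and $nh^{11/2}\to\infty$. These conditions imply ours. Its variance $\sigma_G^2$ is (2) with $g=G'(s'')$. The condition $nh^5\to\infty$ is reached in [3] for polynomial $G$ only.

*Proof.* – Consider the local process
$$R=\rho\,\{G(m+\varepsilon\eta)-G(m)-\varepsilon G'(m)\eta\}.$$
Since $E\eta=0$ and $\varepsilon/c_n=h^{-1/2}$,
$$D_{n,G}(\rho)=h^{-1/2}\int_I\rho\,G'(m)\,\eta+c_n^{-1}\int_I(R-ER).$$
By (1) and Lemma 3, the first term has the stated limit.

As $m$ and $\varepsilon$ are bounded, Taylor's formula gives $|R|\le C\varepsilon^2(1+|\eta|^q)$ for some $q$. Hence $E^*R(u)^2\le C\varepsilon^4$ by Lemma 2(i). A variance is at most the second moment about any constant, so Lemma 1(ii) gives
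$$\operatorname{Var}\Big(c_n^{-1}\int_IR\Big)\le Cc_n^{-2}h\varepsilon^4=C\varepsilon^2=O\Big(\frac1{nh^5}\Big)\to0 .$$
The second term is therefore negligible. The last assertion follows from (2). ∎
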